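\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\lb}{\lbrace\!\!\lbrace}
\newcommand{\rb}{\rbrace\!\!\rbrace}
\newcommand{\Agg}{\textnormal{\textsc{Aggregate}}}
\newcommand{\Readout}{\textnormal{\textsc{Readout}}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\tp}{type}
\DeclareMathOperator{\ReLU}{ReLU}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}

\title{Counting Substructures with Recursive Neighborhood Pooling:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

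\begin{document}

\maketitle

\begin{abstract}
Message passing Graph Neural Networks (GNNs) fail to count even triangles. Tahmasebi, Lim and Jegelka showed that pooling over neighborhoods recursively removes this obstacle: one such network counts the induced and non-induced copies of every pattern for which its radii form a covering sequence. We give a short, self-contained proof of their theorem in full generality. First, we observe that the features along a branch of the recursion are the rows of an adjacency matrix. Second, we show that every embedding of the pattern is a branch. The theorem follows after one division by the number of automorphisms, for induced, non-induced, attributed and unattributed patterns at once. The argument also yields explicit counting networks, including one with scalar states and one parameter per level.
\end{abstract}

\section{Introduction}\label{sec:intro}

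Graph Neural Networks (GNNs) are a standard way to learn functions of graphs \cite{scarselli2009,gilmer2017}. Many of these functions, for instance properties of molecules, depend on how often certain small patterns occur. Yet, Message Passing GNNs (MPNNs) separate no more graphs than the one-dimensional Weisfeiler-Leman test \cite{xu2019,morris2019}, and in general they do not determine the number of induced copies of a connected pattern with three or more nodes \cite{chen2020}.

Tahmasebi, Lim and Jegelka \cite{tahmasebi2020,tahmasebi2023} addressed this with \emph{Recursive Neighborhood Pooling} (RNP). An RNP-GNN selects a node, restricts the graph to a ball around it, deletes the node, marks its neighbors, and recurses. Their main theorem \cite[Theorem~1]{tahmasebi2020} says that a single RNP-GNN counts all patterns that admit its sequence of radii as a \emph{covering sequence}.\footnote{All numbering and all comparisons refer to the arXiv version \cite{tahmasebi2020}.}

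Their proof is the only one we are aware of. It counts \emph{unordered} copies of a pattern, by induction on the size of the pattern. Since an unordered copy has no distinguished first node, the induction step must handle a whole family of marked, node-deleted patterns, together with their multiplicities. Non-induced counts and unattributed patterns are then covered by two separate reductions.

Here, we order the pattern once and count \emph{ordered} copies, i.e., embeddings. From this point of view, the recursion is a backtracking search over tuples of nodes. The marks record the adjacencies within each tuple, and the covering condition guarantees that the search never discards an embedding. No auxiliary pattern is needed.

Our contributions are the following:
\begin{itemize}[leftmargin=12pt]\setlength{\itemsep}{0pt}
\item We prove the counting theorem of \cite{tahmasebi2020} directly from the definitions, in about half a page (Theorem~\ref{th1} and Appendix~\ref{app:main}). One argument covers all of its variants.
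\item As by-products, we obtain two explicit networks: one with scalar states that works for graphs of all sizes, and one with ReLU activations that outputs the exact count on graphs of bounded size (Theorems~\ref{th2} and~\ref{th3}). Neither is needed for Theorem~\ref{th1}.
\end{itemize}

\section{Background}\label{sec:bg}

\paragraph{Graphs.}
All graphs are finite and simple. An input graph $G=(\calV,\calE,X)$ has node attributes $X_v$ in a countable set $\calX\subseteq\N$. We write $A_G(u,v)\in\{0,1\}$ for adjacency, $d_G$ for shortest-path distance, and $G(\calS)$ for the subgraph induced by $\calS\subseteq\calV$. Multi-sets are written as $\lb\cdot\rb$.

\paragraph{Copies and Embeddings.}
A \emph{pattern} $H$ is a graph with or without attributes. If it has none, the attributes of $G$ are ignored when we look for copies of $H$. Let $\bar C(G;H)$ be the number of subgraphs of $G$ isomorphic to $H$, and let $C(G;H)$ be the number of those that are induced.

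An \emph{embedding} of $H$ in $G$ is an injective map from the nodes of $H$ to $\calV$ that sends edges to edges and preserves the attributes of $H$, if any. It is \emph{induced} if it also sends non-edges to non-edges. Equivalently, an (induced) embedding is an isomorphism from $H$ onto an (induced) subgraph of $G$. There are $|\Aut(H)|$ isomorphisms onto each copy, so
\begin{align}\label{eq:aut}
\bar C(G;H)=\frac{\#\{\text{embeddings}\}}{|\Aut(H)|},
\qquad
C(G;H)=\frac{\#\{\text{induced embeddings}\}}{|\Aut(H)|}.
\end{align}

\section{Other Related Works}\label{sec:rw}

\textbf{Expressive power.}
Our ingredients are standard. That injective aggregations encode a computation tree underlies the analysis of MPNNs in \cite{xu2019}; see also the survey \cite{jegelka2022}. Higher-order GNNs are given the isomorphism type of \emph{every} $k$-tuple as input, and therefore count patterns on $k$ nodes at initialization \cite{morris2019,chen2020}. Our proof transfers this observation to RNP-GNNs, which see only some of the tuples and receive each type one row at a time. Scalar features with generic weights are used for MPNNs in \cite{amir2023,bravo2024}, and Theorem~\ref{th2} borrows this idea.

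\medskip\noindent
\textbf{Subgraphs and GNNs.}
Extending a partial embedding node by node is the classical approach to subgraph isomorphism \cite{ullmann1976}, and \eqref{eq:aut} is a textbook identity \cite{lovasz2012}. For subgraph GNNs, \cite{yan2024} count patterns by summing over root tuples and dividing by a constant. For hierarchical ego GNNs, \cite{soeteman2025} compute homomorphism counts by marking the images of pattern nodes one after another. These two models run a GNN inside each subgraph, and the results do not concern covering sequences. The RNP architecture, covering sequences, and the insight that marks retain the edges to deleted nodes are all due to \cite{tahmasebi2020}.

\section{Recursive Neighborhood Pooling}\label{sec:rnp}

We recall the model of \cite{tahmasebi2020}, with recursion parameters $\mathbf r=(r_1,\ldots,r_\tau)\in\N^\tau$. A call at depth $i\le\tau$ receives a graph with node features. For each node $v$ of that graph, it takes the ball of radius $r_i$ around $v$, deletes $v$, and appends to the feature of each remaining node a bit that indicates adjacency to $v$. It passes this marked graph to depth $i+1$, and pools the returned states with the feature of $v$. At depth $\tau+1$, the recursion stops and the features are returned.

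To write this down, we name each step by the tuple of nodes selected so far. For a tuple $x$ and a node $v$, let $xv$ be $x$ with $v$ appended. The set $\calV_x$ below consists of the nodes that remain after selecting $x$.

\begin{definition}\label{def:visited}
The empty tuple $()$ is \emph{visited}, and $\calV_{()}:=\calV$. If $x$ is a visited tuple of length $i-1$ and $v\in\calV_x$, then $xv$ is \emph{visited}, and
\begin{align}\label{eq:ball}
\calV_{xv}:=\big\{u\in\calV_x\setminus\{v\} : d_{G(\calV_x)}(v,u)\le r_i\big\}
\end{align}
if $i\le\tau$, while $\calV_{xv}:=\emptyset$ if $i=\tau+1$.
\end{definition}

The visited tuples form a tree with root $()$, in which $xv$ is a child of $x$.\footnote{Equation~\eqref{eq:ball} follows Algorithm~1 of \cite{tahmasebi2020}. One may instead measure distances in $G$, so that $\calV_x$ is an intersection of punctured balls of $G$. All of our proofs apply unchanged to that variant.} The entries of a visited tuple are distinct, because a deleted node never returns. After $x_1,\ldots,x_{i-1}$ have been selected, the node $x_i$ carries the feature
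\begin{align}\label{eq:feature}
a(x_1,\ldots,x_i):=\big(X_{x_i},\,A_G(x_i,x_1),\ldots,A_G(x_i,x_{i-1})\big).
\end{align}
An \emph{RNP-GNN} $f$ computes a state $h_x$ for each visited tuple $x$ of length $i\ge1$, and then an output:
\begin{align}\label{eq:rnp}
h_x=\Agg_i\big(a(x),\lb h_{xu}:u\in\calV_x\rb\big),
\qquad
f(G)=\Readout\big(\lb h_{(v)}:v\in\calV\rb\big).
\end{align}
For $i=\tau+1$ the multi-set is empty, so $\Agg_{\tau+1}$ only re-encodes the feature. It can be absorbed into $\Agg_\tau$, and we keep it for uniform notation.

As in \cite{tahmasebi2020}, we call $f$ \emph{maximally expressive} if the functions in \eqref{eq:rnp} are injective on the inputs that can occur. Such networks exist for every $\mathbf r$: going from $\Agg_{\tau+1}$ up to $\Readout$, each function has countably many possible inputs, and we may assign distinct integers to them.

\section{Expressive Power of Recursive Pooling}\label{sec:power}

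We now state the counting theorem, and then describe two explicit networks.

\subsection{Counting (Induced) Substructures}

The following condition from \cite{tahmasebi2020} relates the radii to the pattern.

\begin{definition}\label{def:cover}
A pattern $H$ on $k\le\tau+1$ nodes \emph{admits the covering sequence} $\mathbf r=(r_1,\ldots,r_\tau)$ if its nodes have an ordering $(v_1,\ldots,v_k)$ such that, with $H_i:=H(\{v_i,\ldots,v_k\})$,
\begin{align}\label{eq:cover}
d_{H_i}(v_i,v_j)\le r_i\qquad\text{for all }1\le i<j\le k.
\end{align}
\end{definition}

The original definition is the case $k=\tau+1$. Smaller patterns are treated in \cite{tahmasebi2020} by padding their covering sequences with zeros, and Definition~\ref{def:cover} includes them directly.

\begin{theorem}[Tahmasebi, Lim and Jegelka \cite{tahmasebi2020}]\label{th1}
Let $\calH$ be any set of patterns, with or without attributes, that admit the covering sequence $\mathbf r$. There is an RNP-GNN $f$ with recursion parameters $\mathbf r$ such that, for all $H\in\calH$ and all graphs $G_1,G_2$,
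\begin{align}\label{eq:counts}
f(G_1)=f(G_2)\quad\Longrightarrow\quad C(G_1;H)=C(G_2;H)\ \text{ and }\ \bar C(G_1;H)=\bar C(G_2;H).
\end{align}
In fact, every maximally expressive RNP-GNN with recursion parameters $\mathbf r$ has this property.
\end{theorem}

The set $\calH$ may be infinite, and there is no bound on the size of $G_1$ and $G_2$. The proof is in Appendix~\ref{app:main}. Its main idea is to read the features along a branch of the tree, from the root downwards.

For example, let $H$ be the unattributed cycle $v_1v_2v_3v_4$, which admits $(2,2,1)$ in this order. By \eqref{eq:feature}, a visited tuple $(x_1,x_2,x_3,x_4)$ traverses a $4$-cycle of $G$ exactly when the marks on $x_2$, $x_3$ and $x_4$ are
\[
(1),\qquad(*,1),\qquad(1,*,1),
\]
where each $*$ is an arbitrary bit. The cycle is induced exactly when both of these bits are $0$. Every $4$-cycle of $G$ is visited in all of its $8$ traversals. Hence, we obtain either count by counting the matching branches and dividing by $8$.

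\subsection{Explicit Counting Networks}

Only the number of branches of each kind matters for counting, and the shape of the tree does not. Injective aggregations can therefore be replaced by sums. For a feature $a=(X,b_1,\ldots,b_{i-1})$, let $\langle a\rangle:=1+2^{i-1}X+\sum_{j<i}2^{j-1}b_j$. For fixed $i$, this positive integer determines $a$.

\begin{theorem}\label{th2}
Consider the RNP-GNN with recursion parameters $\mathbf r$ given by
\begin{align}\label{eq:scalar}
h_x=\theta_i^{\langle a(x)\rangle}\Big(1+\sum\nolimits_{u\in\calV_x}h_{xu}\Big),
\qquad
f(G)=\sum\nolimits_{v\in\calV}h_{(v)},
\end{align}
where $i$ is the length of $x$. For almost every $\theta\in(0,1)^{\tau+1}$, it satisfies \eqref{eq:counts} simultaneously for all patterns $H$ that admit $\mathbf r$ and all graphs $G_1,G_2$.
\end{theorem}

In other words, scalar states and $\tau+1$ real parameters suffice for Theorem~\ref{th1}. The reason, given in Appendix~\ref{app:scalar}, is that $f(G)$ is the generating polynomial of the branches. This statement assumes exact real arithmetic. For a given pattern and graphs of bounded size, small rational networks suffice, with the aggregation that \cite{tahmasebi2020} adopt from \cite{xu2019}: a multi-layer perceptron (MLP) applied to the sum of a node's own feature and the returned states.

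\begin{theorem}\label{th3}
Let $H$ admit $\mathbf r$, and let $n\ge1$. There is an RNP-GNN with recursion parameters $\mathbf r$, sum pooling, and ReLU MLPs with rational weights and $O(\tau)$ units each, whose output is $C(G;H)$ for every graph $G$ with at most $n$ nodes. The same is true for $\bar C(G;H)$.
\end{theorem}

Appendix~\ref{app:relu} gives the weights. For finitely many patterns, one runs these networks in parallel coordinates.

\section{Conclusion}

We gave a direct proof that recursive neighborhood pooling counts substructures. The recursion visits every embedding of a pattern that its radii cover, and the marks along a branch tell whether that branch is an embedding. The same reasoning applies to any rule for shrinking the graph that keeps the remaining nodes of each embedding, which may be useful when designing cheaper recursive architectures.

\appendix

\section{Proof of Theorem \ref{th1}}\label{app:main}

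Let $f$ be maximally expressive, and let $H\in\calH$. Fix an ordering $(v_1,\ldots,v_k)$ that satisfies \eqref{eq:cover}, and identify a map $v_i\mapsto x_i$ with the tuple $(x_1,\ldots,x_k)$. The \emph{type} of a tuple $x=(x_1,\ldots,x_m)$ is
\[
\tp(x):=\big(a(x_1),\,a(x_1,x_2),\,\ldots,\,a(x_1,\ldots,x_m)\big).
\]
By \eqref{eq:feature}, it lists the attribute of every $x_i$ and the adjacency of every pair $x_i,x_j$. Let $\calT(G)$ be the multi-set of the types of all nonempty visited tuples.

\begin{claim}\label{cl:types}
The output $f(G)$ determines $\calT(G)$.
\end{claim}

\begin{claim}\label{cl:visit}
Every embedding of $H$ in $G$ is a visited tuple.
\end{claim}

The claims imply the theorem. A visited tuple has distinct entries, so its type decides whether it is an embedding of $H$, and whether it is an induced one. By Claim~\ref{cl:visit}, there are no other embeddings. Hence $\calT(G)$ determines both numerators in \eqref{eq:aut}, and with them $\bar C(G;H)$ and $C(G;H)$. By Claim~\ref{cl:types}, so does $f(G)$.

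\begin{proof}[Proof of Claim~\ref{cl:types}]
Inverting $\Readout$ gives the multi-set of the states $h_{(v)}$. Inverting $\Agg_i$ at a state $h_x$ gives $a(x)$ and the multi-set of the states of the children of $x$. Repeating this, we recover the rooted tree of visited tuples with its labels $a(x)$, up to isomorphism. The labels on the path from the root to $x$ form $\tp(x)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:visit}]
Let $(x_1,\ldots,x_k)$ be an embedding. We show, for $i=1,\ldots,k$, that
\[
y=(x_1,\ldots,x_{i-1})\ \text{ is visited}\qquad\text{and}\qquad x_i,\ldots,x_k\in\calV_y.
\]
The case $i=k$ gives the claim, and the case $i=1$ holds because $\calV_{()}=\calV$. Suppose the statement holds for some $i<k$. Then $yx_i$ is visited. For each $j>i$, condition \eqref{eq:cover} gives a path of length at most $r_i$ from $v_i$ to $v_j$ in $H_i$. The embedding maps it to a path from $x_i$ to $x_j$ whose nodes lie in $\{x_i,\ldots,x_k\}\subseteq\calV_y$. Since $x_j\ne x_i$, Equation~\eqref{eq:ball} gives $x_j\in\calV_{yx_i}$. This is the statement for $i+1$.
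\end{proof}

\section{Proof of Theorem \ref{th2}}\label{app:scalar}

Appendix~\ref{app:main} uses the network only through Claim~\ref{cl:types}, so it suffices to prove that claim for \eqref{eq:scalar}. Multiplying out gives $f(G)=P_G(\theta)$, where
\[
P_G(z_1,\ldots,z_{\tau+1}):=\sum_{m=1}^{\tau+1}\ \sum_{(x_1,\ldots,x_m)\text{ visited}}\ \prod_{i=1}^m z_i^{\langle a(x_1,\ldots,x_i)\rangle}.
\]
Two tuples contribute the same monomial if and only if they have the same type. Thus the coefficients of $P_G$ are the multiplicities in $\calT(G)$. There are countably many nonzero polynomials with integer coefficients, and the zero set of each has measure zero. For $\theta$ outside the union of these sets, $f(G_1)=f(G_2)$ forces $P_{G_1}=P_{G_2}$, and hence $\calT(G_1)=\calT(G_2)$. \qed

\section{Proof of Theorem \ref{th3}}\label{app:relu}

Order $H$ as in \eqref{eq:cover}, and write $X^H$ for its attributes. For $i\le k$ and a feature $a=(X,b_1,\ldots,b_{i-1})$, define the nonnegative integer
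\[
\delta_i(a):=|X-X^H_{v_i}|+\sum\nolimits_{j<i}|b_j-A_H(v_i,v_j)|.
\]
If $H$ is unattributed, omit the first term. For the non-induced count, sum only over those $j$ with $A_H(v_i,v_j)=1$. A visited $k$-tuple is then an embedding of the required kind if and only if $\delta_i(a(x_1,\ldots,x_i))=0$ for all $i\le k$.

For a visited tuple $x$ of length $i$, let $s_x:=\sum_{u\in\calV_x}h_{xu}$ and
\[
h_x:=
\begin{cases}
\ReLU\big(s_x-n^k\,\delta_i(a(x))\big) & \text{if } i<k,\\
\ReLU\big(1-\delta_k(a(x))\big) & \text{if } i=k,\\
0 & \text{if } i>k.
\end{cases}
\]
At depth $k$, the state is the indicator of $\delta_k=0$. At depth $i<k$, we have $0\le h_x\le s_x\le n^{k-i}$, since a tuple has at most $n$ children. Therefore $h_x=s_x$ if $\delta_i=0$, and $h_x=0$ otherwise. It follows that $\sum_v h_{(v)}$ counts the visited embeddings of the required kind. By Claim~\ref{cl:visit} and \eqref{eq:aut}, the readout $\sum_v h_{(v)}/|\Aut(H)|$ is the desired count.

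It remains to write the update as an MLP of a single sum. Encode each input attribute as $(0,X_v)$, so that a feature at depth $i$ is $(0,a(x))\in\R^{i+1}$. Store a state at depth $i+1$ as $(h_{xu},0,\ldots,0)\in\R^{i+1}$. The sum of the feature and the returned states is then $(s_x,a(x))$. Since $|t|=\ReLU(t)+\ReLU(-t)$ and $s_x=\ReLU(s_x)$, a ReLU MLP with $O(\tau)$ units computes $h_x$ from this vector. \qed

\section{Relationship to the Original Proof}\label{app:compare}

The proof in \cite[Appendix~A]{tahmasebi2020} consists of eight propositions and an induction on $\tau$. It shares two ingredients with ours: maximally expressive networks, and the fact that a copy of $H$ lies in the ball of radius $r_1$ around the image of $v_1$. The following parts of it are no longer needed.

\begin{itemize}[leftmargin=12pt]\setlength{\itemsep}{0pt}
\item \emph{The induction over patterns.} The original proof builds an edge-counting network as a base case. Its induction step forms the family $\calH^*$ of marked, node-deleted patterns, applies the theorem to each of them, and recombines the results by a double count with multiplicities $c^*$. With a fixed ordering, each embedding is exactly one branch, and symmetry enters only through \eqref{eq:aut}.
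\item \emph{The reduction for non-induced counts} (Propositions~7 and~8 there). It expands $\bar C(G;H)$ in the induced counts of supergraphs of $H$, and checks that these inherit the covering sequence. Claim~\ref{cl:visit} uses only that edges map to edges, so it already includes non-induced copies.
\item \emph{The reduction for unattributed patterns} (Proposition~6 there). It sums over all assignments of attributes. Here, one ignores the attributes in a type.
\item \emph{The rules for comparing and combining graph functions} (Propositions~1 to~5 there). Our proof uses a single network, and reads all counts from the single multi-set $\calT(G)$.
\end{itemize}

\end{document}
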